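# Convergence to Nash Equilibrium under Arbitrary Finite Feedback Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncoupled learning in continuous games in which each player's feedback arrives late, out of order and asynchronously. Zhou, Mertikopoulos, Bambos, Glynn and Tomlin proved that delayed mirror descent converges to a $\lambda$-variationally stable equilibrium when the delays satisfy a growth condition. We remove this condition. We give a deterministic rule, using timestamps and an upper bound on the Lipschitz constant of the gradients, whose actual sequence of play converges under *every* sequence of finite delays. With $N$ players, any accuracy is reached after $N$ feedback round trips, and this number is optimal. A variant converges when stability is non-strict and its weights vary from point to point. This covers every monotone game with a unique equilibrium, and extends to noisy and payoff-only feedback. Finally, we show that without the Lipschitz bound no learning rule, even a randomized one, converges in all $\lambda$-variationally stable games under all finite delays.

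## 1 Introduction

In multi-agent online learning, several players repeatedly choose actions in a game that they do not know, and each adapts to feedback about its own payoff. The basic problem is to decide whether the resulting sequence of play approaches a Nash equilibrium.

Delayed feedback makes this harder. Gradient methods cope by taking steps so small that an old gradient is still nearly correct. This requires the steps to be matched to the delays of the slowest player, which the other players do not observe. Convergence theorems for such methods therefore restrict how fast the delays may grow. This raises the following question: *can players who do not communicate reach equilibrium if they are promised only that each piece of feedback eventually arrives?*

**Related Work.** Building on the delay model of [16], Zhou et al. [19] introduced delayed mirror descent (DMD). Their main result (Theorem 5.2) is that DMD converges to a unique $\lambda$-variationally stable equilibrium provided that, for every player $i$,

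$$\lim_{t\to\infty}\ \sum_{s=s_i(t)}^{t}\alpha^s=0. \tag{1.1}$$

Here $\alpha^s$ is a common positive, non-increasing, square-summable but non-summable step size, and $s_i(t)$ is the oldest round in the latest batch of gradients that player $i$ has received. They verify (1.1) for delays of order $s\log s$ and ask about faster growth.

Later work has mostly weakened the feedback or sharpened the rates. With payoff-only feedback, convergence is known in strictly monotone games under sublinear delays [10]. It is also known in pseudo-monotone-plus games under delays that are either bounded or common and sublinear [11]; that paper leaves growing player-dependent delays and merely monotone games open. Weighted averages of play approach coarse correlated equilibria under delays of order $s\log s$ [3]. Rates for zero-sum games with random or fixed delays appear in [1, 8].

Recently, Esposito et al. [5] treated unknown time-varying delays in zero-sum games with known smoothness. They bound the duality gap of the time average by $O((\sigma_{\max}+1)/T)$, where $\sigma_{\max}$ is the largest number of outstanding gradients. This bound does not vanish when a constant fraction of the feedback is outstanding, and their extension to player-dependent delays uses communication.

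Convergence with no growth condition is classical under contraction or dominance hypotheses [2, 17], which variational stability does not provide. Non-convergence results for simple asynchronous game dynamics appear in [12]. We know of no earlier rule that converges in all variationally stable games, or even all strongly monotone ones, with a given Lipschitz bound and under all finite player-dependent delays.

**Our Contributions.** First, we remove (1.1). Our rule, *delayed elimination*, converges in the last iterate to any $\lambda$-variationally stable equilibrium under all finite delays, including adaptively chosen ones (Theorem 4.2). The guarantee is a finite-time bound in which the delay is paid only $N$ times.

Second, we enlarge the class of games. With a look-ahead step, convergence holds for a unique equilibrium whose stability inequality is non-strict and has weights depending on the action profile (Theorem 5.1). The result extends to noisy gradients, to payoff-only feedback, and to unstamped feedback with limited reordering (Corollary 5.2).

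Third, we show that some extra information is necessary. Unlike DMD, our rule uses a Lipschitz bound, timestamps and a probing schedule agreed in advance. If the Lipschitz bound is withheld, then no rule works under all finite delays, even with the other two (Theorem 6.1). In particular, the delay condition cannot be removed in the information model of [19].

Several ingredients are borrowed. Staying put when satisfied and searching otherwise comes from regret testing and uncoupled exhaustive search [7, 9], and the spread of discontent between players appears in [14]. Discarding cells by a Lipschitz bound is standard in global optimization [18], and nested product sets are standard in asynchronous computation [2]. The look-ahead is an extragradient step [13], and the impossibility proof adapts the locking sequences of [4]. What is new is a way of combining these ideas so that a rejection is correct whenever it happens and still spreads to every player who needs it.

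## 2 Problem Setup

### 2.1 Continuous Games

Each player $i\in\mathcal N=\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{n_i}$ and a continuous payoff $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. We put $n=\sum_i n_i$. Individual actions and gradients carry the Euclidean norm, and profiles carry the norm $\|\mathbf x\|=\max_i\|x_i\|$. As in [19], the gradients $v_i=\nabla_{x_i}u_i$ exist and are Lipschitz. We fix $L>0$ with

$$\|v_i(\mathbf x)-v_i(\mathbf x')\|\le L\|\mathbf x-\mathbf x'\|\qquad\text{for all } i,\mathbf x,\mathbf x'.$$

Write $\Pi_S$ for Euclidean projection onto a closed convex set $S$. Define a gradient step and its residual by

$$Q_i(z,g)=\Pi_{\mathcal X_i}\Big(z+\frac g{2L}\Big),\qquad r_i(z,g)=\|Q_i(z,g)-z\|,\qquad R_i(\mathbf x)=r_i(x_i,v_i(\mathbf x)).$$

Since $\Pi_{\mathcal X_i}$ and $\mathrm{Id}-\Pi_{\mathcal X_i}$ are nonexpansive,

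$$\max\big\{\|Q_i(z,g)-Q_i(z',g')\|,\ |r_i(z,g)-r_i(z',g')|\big\}\le\|z-z'\|+\frac{\|g-g'\|}{2L}. \tag{2.1}$$

The point $p=Q_i(z,g)\in\mathcal X_i$ is characterized by

$$\langle g,w-p\rangle\le 2L\langle p-z,w-p\rangle\qquad\text{for all }w\in\mathcal X_i. \tag{2.2}$$

Thus $R_i(\mathbf x)=0$ if and only if $\langle v_i(\mathbf x),w-x_i\rangle\le0$ for all $w\in\mathcal X_i$. We call $\mathbf x$ *stationary* if this holds for every $i$. Nash equilibria are stationary, and the converse holds when each $u_i$ is concave in $x_i$.

### 2.2 Learning under Delays

In round $s=0,1,\dots$ the players choose a profile $\mathbf x^s$. Player $i$ receives the feedback $g_i^s$ at the end of round $s+d_i^s-1$, where $d_i^s\ge1$ is an integer. Let $\mathcal G_i^t=\{s:s+d_i^s-1=t\}$. Unless stated otherwise, $g_i^s=v_i(\mathbf x^s)$ and the feedback carries its timestamp $s$.

**Assumption 1.** Every delay $d_i^s$ is finite.

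The players know $\mathcal X$, their own index and the round number. In Sections 4 and 5 they also know $L$. They do not know the payoff functions, and they never observe one another's actions, feedback or delays.

## 3 Pointwise Stability: A Weaker Criterion

### 3.1 Pointwise Stability

Given $\mathbf x^*\in\mathcal X$, write $\zeta_i(\mathbf x)=\langle v_i(\mathbf x),x_i-x_i^*\rangle$. In [19], $\mathbf x^*$ is called *$\lambda$-variationally stable*, for a fixed $\lambda\in\mathbb R^N_{++}$, if $\sum_i\lambda_i\zeta_i(\mathbf x)<0$ for all $\mathbf x\ne\mathbf x^*$.

**Definition 3.1.** The profile $\mathbf x^*$ is *pointwise stable* if for every $\mathbf x\ne\mathbf x^*$ there is $\lambda(\mathbf x)\in\mathbb R^N_{++}$ with $\sum_i\lambda_i(\mathbf x)\zeta_i(\mathbf x)\le0$. It is *strictly* pointwise stable if these inequalities can all be made strict.

The strict version says that $\min_i\zeta_i(\mathbf x)<0$ for $\mathbf x\neq\mathbf x^*$. It is a one-point analogue of the P-function property [15], and it follows from $\lambda$-variational stability. Two examples show what is gained.

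1. Let $v_i(\mathbf x)=-x_i-3x_{i+1}$ on $[-1,1]^3$, with indices modulo 3. Signs cannot alternate around an odd cycle, so every $\mathbf x\ne0$ has an index with $x_i\neq0$ and $x_ix_{i+1}\ge0$. Hence $0$ is strictly pointwise stable. The Jacobian has eigenvalues of real part $1/2$, so no function $\sum_i\lambda_ix_i^2$ is non-increasing along $\dot{\mathbf x}=v(\mathbf x)$. Thus $0$ is not $\lambda$-variationally stable for any $\lambda$.

2. Suppose the game is monotone, meaning $\sum_i\langle v_i(\mathbf x)-v_i(\mathbf x'),x_i-x_i'\rangle\le0$ for all $\mathbf x,\mathbf x'$. Its stationary points are then its Nash equilibria, and each is pointwise stable with unit weights. This includes bilinear zero-sum games.

### 3.2 Properties of Pointwise Stability

By (2.2),

$$y_i=x_i^*\ \text{ or }\ R_i(\mathbf y)=0\quad\Longrightarrow\quad\zeta_i(\mathbf y)\ge0. \tag{3.1}$$

**Lemma 3.2.** *Let $\mathbf x^*$ be pointwise stable. Then $\mathbf x^*$ is a Nash equilibrium. If $\zeta_i(\mathbf y)\ge0$ for all $i$, then $\zeta_i(\mathbf y)=0$ for all $i$, and in the strict case $\mathbf y=\mathbf x^*$. In particular, in the strict case $\mathbf x^*$ is the only stationary point.*

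*Proof.* At a profile $(z,\mathbf x_{-i}^*)$ only $\zeta_i$ can be nonzero, so $\zeta_i\le0$ there. Hence $u_i(\cdot,\mathbf x^*_{-i})$ is non-increasing along every segment leaving $x_i^*$. The other claims follow from positivity of the weights and (3.1). ∎

Our bounds use the modulus

$$\Delta(\tau)=\max\big\{\|\mathbf y-\mathbf x^*\|:\ \mathbf y\in\mathcal X,\text{ and for each }i,\ y_i=x_i^*\text{ or }R_i(\mathbf y)\le\tau\big\}.$$

**Lemma 3.3.** *Let $\mathbf x^*$ be strictly pointwise stable.*

1. *$\Delta(\tau)\to0$ as $\tau\downarrow0$.*
2. *Suppose the game is $\mu$-strongly monotone, that is, $\sum_i\langle v_i(\mathbf x)-v_i(\mathbf x'),x_i-x_i'\rangle\le-\mu\sum_i\|x_i-x_i'\|^2$ for all $\mathbf x,\mathbf x'$. Then $\Delta(\tau)\le3NL\tau/\mu$.*

*Proof.* The sets in the definition of $\Delta$ are compact and decrease as $\tau\downarrow0$. By (3.1) and Lemma 3.2 their intersection is $\{\mathbf x^*\}$. This proves the first claim.

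The second follows the usual error-bound argument [6]. Take $\mathbf y$ in the set defining $\Delta(\tau)$, and put $e=\|\mathbf y-\mathbf x^*\|$ and $h_i=v_i(\mathbf y)-v_i(\mathbf x^*)$. Suppose $R_i(\mathbf y)\le\tau$ and let $p=Q_i(y_i,v_i(\mathbf y))$. Stationarity of $\mathbf x^*$ and (2.2) give

$$\langle h_i,x_i^*-p\rangle\le2L\langle p-y_i,x_i^*-p\rangle\le 2L\langle p-y_i,x_i^*-y_i\rangle\le2L\tau e.$$

Also $\langle h_i,p-y_i\rangle\le L\tau e$, so $\langle h_i,x_i^*-y_i\rangle\le3L\tau e$. The last inequality is trivial if $y_i=x_i^*$. Summing over $i$ gives $\mu e^2\le3NL\tau e$. ∎

## 4 Convergence under Arbitrary Finite Delays

### 4.1 Delayed Elimination

For $k\ge1$ let $\delta_k=2^{-k}$. Fix a finite set $\Gamma^k\subset\mathcal X$, of size $O(2^{kn})$, such that every profile is within $\delta_k$ of a point of $\Gamma^k$.

A *candidate* is a pair $(k,\mathbf a)$ with $\mathbf a\in\Gamma^k$. It is *accurate* if $\|\mathbf a-\mathbf x^*\|\le\delta_k$. Every level $k$ has an accurate candidate.

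A *probe* is a triple $(k,\mathbf a,\mathbf q)$ with $\mathbf a,\mathbf q\in\Gamma^k$. Number the $M_k$ probes of level $k$ from $0$. If $t+1=2^{k-1}(2m+1)$, then round $t$ is assigned the level-$k$ probe numbered $m\bmod M_k$. Any $W_k=2^kM_k$ consecutive rounds thus contain every probe of level $k$. The schedule depends only on $\mathcal X$.

Player $i$ keeps a growing set $B_i^t$ of rejected candidates and plays in the set

$$S_i^t=\operatorname{conv}\big\{z\in\mathcal X_i:\ \text{for every }k\text{ some candidate }(k,\mathbf a)\notin B_i^t\text{ has }\|z-a_i\|\le\delta_k\big\}. \tag{4.1}$$

These sets are compact, convex and non-increasing in $t$. A level with no rejections imposes no constraint in (4.1).

---

**Algorithm 1** Delayed Elimination (player $i$)

Start with $B_i^0=\emptyset$. In each round $t=0,1,2,\dots$:

1. Let $(k,\mathbf a,\mathbf q)$ be the probe of round $t$. Play
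$$x_i^t=\begin{cases}\Pi_{S_i^t}(a_i)&\text{if }(k,\mathbf a)\notin B_i^t,\\ \Pi_{S_i^t}(q_i)&\text{if }(k,\mathbf a)\in B_i^t.\end{cases}$$
2. Set $B_i^{t+1}=B_i^t$. For each $s\in\mathcal G_i^t$, let $(k',\mathbf a')$ be the candidate probed in round $s$. Add it to $B_i^{t+1}$ unless
$$\|x_i^s-a_i'\|\le\delta_{k'}\quad\text{and}\quad r_i(a_i',g_i^s)\le2\delta_{k'}. \tag{4.2}$$

---

Players who have rejected a candidate jointly sweep their remaining actions whenever it is probed. At some point of the sweep they are all close to equilibrium, although they do not know when. Stability then forces a further player to reject, unless all the others are close to equilibrium too.

We first show that no pattern of delays can cause a wrong rejection.

**Lemma 4.1.** *Let $\mathbf x^*$ be stationary. No accurate candidate is ever rejected, and $x_i^*\in S_i^t$ for all $i$ and $t$. In particular, the algorithm is well defined.*

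*Proof.* We use induction on $t$. Suppose that no $B_j^t$ contains an accurate candidate. Then $x_j^*\in S_j^s$ for all $j$ and all $s\le t$.

Consider a round $s\le t$ that probes an accurate candidate $(k,\mathbf a)$. Every player $j$ plays $x_j^s=\Pi_{S_j^s}(a_j)$. Since $x_j^*\in S_j^s$, both $\|x_j^s-a_j\|$ and $\|x_j^s-x_j^*\|$ are at most $\|a_j-x_j^*\|\le\delta_k$. Hence $\|g_j^s-v_j(\mathbf x^*)\|\le L\delta_k$. As $R_j(\mathbf x^*)=0$, (2.1) gives $r_j(a_j,g_j^s)\le\frac32\delta_k$. So (4.2) holds, and no $B_j^{t+1}$ contains an accurate candidate. ∎

### 4.2 Convergence of Delayed Elimination to Nash Equilibrium

For $T\ge1$ let

$$\varphi(T)=\max\{s+d_i^s:\ s<T,\ i\in\mathcal N\}.$$

By the start of round $\varphi(T)$, every player has processed all feedback from rounds before $T$. Assumption 1 gives $T\le\varphi(T)<\infty$. We call one application of $\varphi$ a *round trip*.

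**Theorem 4.2.** *Let $\mathbf x^*$ be strictly pointwise stable, for example $\lambda$-variationally stable. Under Assumption 1, the play of Algorithm 1 converges to $\mathbf x^*$. More precisely, fix $k\ge1$ and put $T_0=0$ and $T_{m+1}=\varphi(T_m+W_k)$. Then*

$$\|\mathbf x^t-\mathbf x^*\|\le\Delta(3\delta_k)+\delta_k\qquad\text{for all }t\ge T_N.$$

*Proof.* Fix a player $i$ and a candidate $(k,\mathbf a)\notin B_i^{T_N}$. The proof has three steps.

1. *There is a round trip during which nobody new rejects the candidate.* Let $V_m=\{j:(k,\mathbf a)\in B_j^{T_m}\}$. Then $V_0\subseteq\dots\subseteq V_N\subseteq\mathcal N\setminus\{i\}$. Hence $V_m=V_{m+1}$ for some $m<N$. Call this set $V$.

2. *The action $a_i$ is close to $x_i^*$.* Choose $\mathbf q\in\Gamma^k$ within $\delta_k$ of $\mathbf x^*$. Some round $s\in[T_m,T_m+W_k)$ has the probe $(k,\mathbf a,\mathbf q)$, and at that round the players who have rejected the candidate are exactly those in $V$. Define
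$$y_j=x_j^*\quad(j\in V),\qquad y_j=a_j\quad(j\notin V).$$
For $j\in V$, Lemma 4.1 gives $\|x_j^s-y_j\|\le\|q_j-x_j^*\|\le\delta_k$. A player $j\notin V$ has processed $g_j^s$ before round $T_{m+1}$ without rejecting, so (4.2) holds for $j$ and $s$. Therefore $\|\mathbf x^s-\mathbf y\|\le\delta_k$, and by (2.1),
$$R_j(\mathbf y)\le r_j(a_j,g_j^s)+\tfrac12\delta_k\le3\delta_k\qquad(j\notin V).$$
It follows that $\|\mathbf y-\mathbf x^*\|\le\Delta(3\delta_k)$. Since $i\notin V$, we get $\|a_i-x_i^*\|\le\Delta(3\delta_k)$.

3. *All later actions are close to $x_i^*$.* Step 2 applies to every level-$k$ candidate outside $B_i^{T_N}$. By (4.1), $S_i^{T_N}$ lies in the ball of radius $\Delta(3\delta_k)+\delta_k$ about $x_i^*$. For $t\ge T_N$ we have $x_i^t\in S_i^t\subseteq S_i^{T_N}$.

This proves the bound. As $T_N$ is finite for every $k$, Lemma 3.3 gives convergence. ∎

The same algorithm, with no tuning to the delays, has the following rates.

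**Corollary 4.3.** *In a strongly monotone game, Algorithm 1 satisfies:*

1. *If $d_i^s\le D$, then $\|\mathbf x^t-\mathbf x^*\|\le\epsilon$ for all $\epsilon\in(0,1)$ and $t\ge ND+C\epsilon^{-(2n+1)}$, where $C$ does not depend on $D$ or $\epsilon$.*
2. *If $d_i^s=O(s\log s)$, then $\|\mathbf x^t-\mathbf x^*\|=O\big(((\log t)^N/t)^{1/(2n+1)}\big)$.*
3. *If $d_i^s=O(s^p)$ with $p\ge1$, then $\|\mathbf x^t-\mathbf x^*\|=O\big(t^{-1/((2n+1)p^N)}\big)$.*

*Proof.* By Lemma 3.3 the error from round $T_N$ on is $O(2^{-k})$, and $W_k=O(2^{k(2n+1)})$. In the three cases, $T_N$ is at most $N(D+W_k)$, $O(W_k\log^NW_k)$ and $O(W_k^{p^N})$ respectively. In the first case take $2^{-k}$ of order $\epsilon$. In the others take the largest $k$ for which the bound on $T_N$ is at most $t$. ∎

For comparison, the step size proposed in [19] for case 2 is $\alpha^t=1/(t\log t\log\log t)$. Even for $v(x)=-x$ without delay, gradient steps of this size reduce the error only by a factor of order $\log\log t$.

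*Remark 4.1.* The number $N$ of round trips is optimal. On $[-1,1]^N$ take $v_1=\theta-x_1$ and $v_i=x_{i-1}-x_i$ for $i\ge2$, where $\theta=\pm1$. These two games are strongly monotone, with equilibria $(\theta,\dots,\theta)$. Let all delays equal $D$. Under any deterministic rule, induction on $i$ shows that $x_i^t$ does not depend on $\theta$ for $t<iD$. So in one of the games the error at round $ND-1$ is at least $1$, which matches the term $ND$ in case 1.

## 5 Look-Ahead Elimination: Non-Strict Stability and Imperfect Feedback

### 5.1 Delayed Elimination with Look-Ahead

In a game such as matching pennies, a player is indifferent among all its actions when its opponent plays the equilibrium. Step 2 above then gives no information. To handle this, we let the rejecting players take one gradient step, one player at a time.

Probes now have the form $(k,\mathbf a,\mathbf q,\ell)$ with $\ell\in\{0,1,\dots,N\}$. They are scheduled as before.

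---

**Algorithm 2** Delayed Elimination with Look-Ahead (player $i$)

Follow Algorithm 1, with one exception. Suppose that the probe of round $t$ is $(k,\mathbf a,\mathbf q,i)$, that $(k,\mathbf a)\in B_i^t$, and that feedback has arrived from some round with probe $(k,\mathbf a,\mathbf q,0)$. Let $s$ be the latest such round, and play
$$x_i^t=Q_i\big(\Pi_{S_i^t}(q_i),\,g_i^s\big).$$

---

We also allow errors in the feedback.

**Assumption 2.** For all $i$ and $s$, $\|g_i^s-v_i(\mathbf x^s)\|\le L\epsilon_s$, where $\epsilon_s=1/(2s+2)$.

If round $s$ has level $k$, then $s+1\ge2^{k-1}$, so $\epsilon_s\le\delta_k$.

### 5.2 Convergence of Look-Ahead Elimination to Nash Equilibrium

**Theorem 5.1.** *Let $\mathbf x^*$ be pointwise stable and the only stationary point of the game. Under Assumptions 1 and 2, the play of Algorithm 2 converges to $\mathbf x^*$. In particular, this holds in every monotone game with a unique Nash equilibrium.*

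*Proof.* The proof has four steps.

1. *Lemma 4.1 remains true.* Its proof concerns only probes of candidates that nobody has rejected, and no look-ahead occurs there. The feedback error raises the residual bound from $\frac32\delta_k$ to $2\delta_k$, so (4.2) still holds.

2. *Candidates that survive forever approach $x_i^*$.* We claim that for every player $i$ and $\epsilon>0$, at all sufficiently large levels, each candidate $(k,\mathbf a)$ that $i$ never rejects has $\|a_i-x_i^*\|<\epsilon$.

   Suppose instead that there are counterexamples $(k,\mathbf a^k)$ for infinitely many $k$. Pass to a subsequence along which $\mathbf a^k$ converges and the set $V$ of players who eventually reject $(k,\mathbf a^k)$ is constant. Put $y_j^k=x_j^*$ for $j\in V$ and $y_j^k=a_j^k$ for $j\notin V$. Then $\mathbf y^k\to\mathbf y$, and $\mathbf y\ne\mathbf x^*$ because $i\notin V$.

   Fix $k$ and choose $\mathbf q^k\in\Gamma^k$ within $\delta_k$ of $\mathbf x^*$. Players outside $V$ satisfy (4.2) in every round that probes $(k,\mathbf a^k)$. So, as in Theorem 4.2, every sufficiently late round $s$ with probe $(k,\mathbf a^k,\mathbf q^k,0)$ has $\|\mathbf x^s-\mathbf y^k\|\le\delta_k$. Consequently,
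   $$\|g_j^s-v_j(\mathbf y^k)\|\le2L\delta_k\quad(j\in\mathcal N),\qquad R_j(\mathbf y^k)\le3\delta_k\quad(j\notin V). \tag{5.1}$$

   For $\ell\in V$, let $\mathbf y^{k,\ell}$ be $\mathbf y^k$ with its $\ell$-th component replaced by $Q_\ell(x_\ell^*,v_\ell(\mathbf y^k))$. Delays are finite, so in every sufficiently late round $t$ with probe $(k,\mathbf a^k,\mathbf q^k,\ell)$, player $\ell$ uses a gradient satisfying (5.1). By (2.1), $\|\mathbf x^t-\mathbf y^{k,\ell}\|\le2\delta_k$. Hence $\|g_j^t-v_j(\mathbf y^{k,\ell})\|\le3L\delta_k$, and (4.2) gives $R_j(\mathbf y^{k,\ell})\le4\delta_k$ for $j\notin V$.

   Now let $k\to\infty$. Then $\mathbf y^{k,\ell}$ tends to the profile $\hat{\mathbf y}^\ell$ obtained from $\mathbf y$ by adding $e_\ell=Q_\ell(x_\ell^*,v_\ell(\mathbf y))-x_\ell^*$ to its $\ell$-th component. By continuity,
   $$R_j(\mathbf y)=0\quad(j\notin V),\qquad R_j(\hat{\mathbf y}^\ell)=0\quad(j\notin V,\ \ell\in V).$$
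   By (3.1), $\zeta_j(\hat{\mathbf y}^\ell)\ge0$ for all $j\ne\ell$. Moreover, (2.2) with $w=z=x_\ell^*$ gives $\langle v_\ell(\mathbf y),e_\ell\rangle\ge2L\|e_\ell\|^2$, so
   $$\zeta_\ell(\hat{\mathbf y}^\ell)\ge\langle v_\ell(\mathbf y),e_\ell\rangle-L\|e_\ell\|^2\ge L\|e_\ell\|^2.$$
   Lemma 3.2 forces $e_\ell=0$, that is, $R_\ell(\mathbf y)=0$. So $\mathbf y$ is stationary, contradicting $\mathbf y\ne\mathbf x^*$.

3. *The sets $S_i^t$ shrink to $x_i^*$.* Each level has finitely many candidates, so its rejections are complete after finitely many rounds. Step 2 and (4.1) therefore give $\max_{z\in S_i^t}\|z-x_i^*\|\to0$.

4. *The look-ahead actions converge too.* Fix $\epsilon>0$. Choose $T$ such that $\epsilon_T\le\epsilon$ and every $S_i^T$ lies within $\epsilon$ of $x_i^*$. A round $s\ge T$ with $\ell=0$ involves no look-ahead, so $\|\mathbf x^s-\mathbf x^*\|\le\epsilon$ and $\|g_i^s-v_i(\mathbf x^*)\|\le2L\epsilon$.

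   Each of the finitely many gradients from rounds before $T$ is eventually superseded by one from a round $s\ge T$ with the same probe. From then on, every look-ahead uses a round $s\ge T$. Since $Q_i(x_i^*,v_i(\mathbf x^*))=x_i^*$, (2.1) puts each such action within $2\epsilon$ of $x_i^*$. All other actions lie in $S_i^t$. ∎

**Corollary 5.2.** *Let the game be as in Theorem 5.1 and let Assumption 1 hold. In each of the following settings there is a rule whose actual play converges to $\mathbf x^*$.*

1. *Payoff-only feedback: player $i$ receives only the stamped value $u_i(\mathbf x^s)$, and each $\mathcal X_i$ has nonempty interior.*
2. *Noisy feedback: player $i$ receives the stamped value $v_i(\mathbf x^s)+\xi_i^s$. Conditionally on $\mathbf x^s$ and the past, $\xi_i^s$ has mean zero and second moment at most a known $\sigma^2$. Here convergence holds with probability at least $1-\eta$, for any $\eta>0$ chosen in advance.*
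3. *Unstamped exact gradients with limited reordering: the gradient of round $s$ is read in position $\pi_i(s)\in\{0,1,\dots\}$, where $\pi_i(s)\le\psi(s)$ and $s\le\psi(\pi_i(s))$ for a known non-decreasing integer function $\psi$ with $\psi(s)\ge s$. This includes in-order delivery with arbitrary finite delays.*

*Proof.* We implement round $m$ of Algorithm 2 by a predetermined block of actual rounds. Its feedback $g_i^m$ is treated as delivered at the end of the block in which the last observation it needs arrives. The induced delays are finite, so it remains to check Assumption 2.

1. Let $\mathcal X_i$ contain the ball of radius $\varrho$ about $o_i$. Put $\tilde{\mathbf x}=(1-\beta)\mathbf x^m+\beta\mathbf o$, where $\beta\in(0,1)$ satisfies $\beta(\sqrt n\,\varrho+\operatorname{diam}\mathcal X)\le\epsilon_m$. The block has $n+1$ rounds. The first plays $\tilde{\mathbf x}$, and each of the others adds $\beta\varrho$ to one coordinate of $\tilde{\mathbf x}$. These profiles are feasible and within $\epsilon_m$ of $\mathbf x^m$. Let $g_i^m$ consist of player $i$'s difference quotients in its own coordinates. Each is within $L\beta\varrho$ of the corresponding component of $v_i(\tilde{\mathbf x})$. Hence $\|g_i^m-v_i(\mathbf x^m)\|\le L\epsilon_m$.

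2. Repeat $\mathbf x^m$ for more than $N\sigma^2(m+1)(m+2)/(\eta L^2\epsilon_m^2)$ rounds and average the feedback. Martingale differences are orthogonal, so by Chebyshev's inequality Assumption 2 fails for a given pair $(i,m)$ with probability at most $\eta/(N(m+1)(m+2))$. These bounds sum to $\eta$.

3. Put $t_0=0$, $\kappa_m=\psi(t_m)+1$ and $t_{m+1}=\psi(\kappa_m)+1$. Play $\mathbf x^m$ throughout $[t_m,t_{m+1})$. The gradient read in position $\kappa_m$ comes from a round $s$ with $\psi(s)\ge\kappa_m>\psi(t_m)$ and $s\le\psi(\kappa_m)$. Thus $t_m<s<t_{m+1}$, and this gradient equals $v_i(\mathbf x^m)$. ∎

## 6 Non-Convergence without a Lipschitz Bound

Without knowledge of $L$, any *one* growth rate can still be handled by DMD. Suppose $s+d_i^s\le\psi(s)$ for a known non-decreasing $\psi$. Choose $0=t_1<t_2<\cdots$ with non-decreasing gaps and $t_{k+1}\ge\psi(t_k)$, and set $\alpha^t=1/(k(t_{k+1}-t_k))$ on $[t_k,t_{k+1})$. For $t$ in this interval and $k\ge3$, each player's latest delivery occurred at or after round $t_{k-1}$. Hence $s_i(t)>t_{k-2}$, and the sum in (1.1) is at most $3/(k-2)$.

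We now show that no rule handles all growth rates at once. A *learning rule* chooses $x_i^t$ as a measurable function of $t$, a random seed, and the feedback received so far, including its origin and arrival times. The seed may be shared among the players. The rule may depend on $\mathcal X$ and $i$, but on nothing else about the game.

**Theorem 6.1.** *Let $N=3$ and $\mathcal X=[-1,1]^3$. For any three learning rules, there are a game with Lipschitz gradients and a $\lambda$-variationally stable equilibrium $\mathbf x^*$, and a deterministic sequence of finite delays, such that $\mathbb P(\mathbf x^t\to\mathbf x^*)<1$.*

*Proof.* Suppose that the rules converge almost surely in all such games under all finite delays. We will force players 1 and 2 into a best-response cycle. Player 3 serves to let us change their game without changing their past. The proof has four steps.

**1. A third player who never reaches equilibrium exactly.** Given a binary sequence $b$, let $I_0=[-1,1]$, and let $I_{m+1}$ be the second or fourth closed fifth of $I_m$, according to $b_m$. These intervals shrink to a point $\theta_b$, and $b\mapsto\theta_b$ is injective.

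Let $w_b$ equal $|I_m|$ at the left endpoint of $I_m$ and $-|I_m|$ at its right endpoint. Let it be affine between consecutive endpoints and zero at $\theta_b$. Its slopes are $-4$ and $-4/3$. So $w_b$ is Lipschitz and $w_b(z)(z-\theta_b)\le-(z-\theta_b)^2$. For $z\ne\theta_b$, the value $w_b(z)$ is determined by $z$ and a finite prefix of $b$.

Give player 3 the gradient $w_b(x_3)$ without delay, and call its actions $z^t$. Fix the seed, and let $\mathcal B_t$ be the set of $b$ for which $z^s\ne\theta_b$ for all $s<t$. By induction, the player's history before round $t$, and hence $z^t$, takes only countably many values as $b$ ranges over $\mathcal B_t$. Thus $\mathcal B_t\setminus\mathcal B_{t+1}$ is countable. By Fubini's theorem with uniformly random $b$, there is a $b$ for which almost surely $z^t\ne\theta_b$ for all $t$.

Fix this $b$ and write $w,\theta$ for $w_b,\theta_b$. In all games below, player 3 has this gradient and no delay, so it plays $z^t$.

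**2. The games.** A *field* is a Lipschitz map $f=(f_1,f_2):\mathcal X\to\mathbb R^2$. Integrating each component of $(f_1,f_2,w)$ in its own variable gives a game with these gradients. Say that $f$ has *target* $(c_1,c_2)\in[-1,1]^2$ if, for some $\rho>0$,

$$\sum_{i=1}^2f_i(\mathbf x)(x_i-c_i)\le-\frac14\sum_{i=1}^2(x_i-c_i)^2\qquad\text{whenever }|x_3-\theta|\le\rho.$$

The left side is bounded on $\mathcal X$, while $w(x_3)(x_3-\theta)\le-\rho^2$ outside this slab. So $(c_1,c_2,\theta)$ is $\lambda$-variationally stable with $\lambda=(1,1,\lambda_3)$ and $\lambda_3$ large.

For $c=\pm1$, the field $f^c=(c-x_1,c-x_2)$ has target $(c,c)$. Convergence in this game shows that $z^t\to\theta$ almost surely. Next let $\gamma(u)=\Pi_{[-1,1]}(3u/2)$ and

$$f^\circ=\big(-x_1+\gamma(x_2),\ -x_2-\gamma(x_1)\big).$$

Both $x_1\gamma(x_2)$ and $x_2\gamma(x_1)$ lie between $0$ and $\frac32x_1x_2$. Their difference is therefore at most $\frac34(x_1^2+x_2^2)$, so $f^\circ$ has target $(0,0)$. With $Z_c=\{u:cu\ge2/3\}$,

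$$x_2\in Z_c\ \Rightarrow\ f_1^\circ=c-x_1,\qquad\quad x_1\in Z_c\ \Rightarrow\ f_2^\circ=-c-x_2. \tag{6.1}$$

Finally, let $f\oplus_\rho f'=(1-\chi)f+\chi f'$. Here $\chi$ is a Lipschitz function of $x_3$ that equals $1$ when $|x_3-\theta|\le\rho$ and $0$ when $|x_3-\theta|\ge2\rho$. This field inherits any target of $f'$.

**3. A locking property.** To *flush* a player is to deliver all its outstanding feedback at the end of a round. Players 1 and 2 will receive feedback only when flushed. A *plan* of length $T$ specifies their flushes in rounds before $T$. Until a player is flushed again, its actions from round $T$ on depend only on the seed and on what it received under the plan.

*Claim.* Fix a field $f$, a plan of length $T$, an event $E$, a sign $c$, and $\{i,j\}=\{1,2\}$. Suppose that on $E$, under every continuation that does not flush $j$, we have $f_i(\mathbf x^t)=c-x_i^t$ for all $t\ge T$. Then for every $\epsilon>0$ the plan has an extension, of length $T'>T$, that flushes $i$ again but not $j$ and has the following property. If there are no further flushes, then

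$$\mathbb P\big(E\text{ and }x_i^t\notin Z_c\text{ for some }t\ge T'\big)\le\epsilon.$$

*Proof of the claim.* Suppose not, and put $t_0=T$. The extension that flushes $i$ in rounds $t_0,\dots,t_m$ and has length $t_m+1$ fails the conclusion. So there is $t_{m+1}>t_m$ such that, with probability greater than $\epsilon$, $E$ occurs and $x_i^t\notin Z_c$ for some $t\in(t_m,t_{m+1}]$.

Continuing gives a schedule that flushes $i$ infinitely often and never flushes $j$ again. Under it, there is an event $F\subseteq E$ of probability at least $\epsilon$ on which $x_i^t\notin Z_c$ infinitely often.

By Steps 1 and 2, we can choose $\rho>0$ and then $U\ge T$ so that each of the events

$$\{|z^t-\theta|\ge2\rho\text{ for all }t<T\},\qquad\{|z^t-\theta|\le\rho\text{ for all }t\ge U\} \tag{6.2}$$

has probability greater than $1-\epsilon/2$. Their intersection with $F$ has positive probability.

Consider a second run, with the field $f\oplus_\rho f^c$ and the same schedule, except that $j$ is also flushed in every round $t\ge U$. All its delays are finite. On the intersection above, player $i$ has the same actions and feedback in both runs, by induction on $t$:

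- For $t<T$, the two fields agree along the play.
- For $T\le t\le U$, player $j$ has received nothing new, so the profiles agree. At these profiles $f_i=f_i^c$, so player $i$'s gradients agree.
- For $t>U$, player $i$'s gradient is $c-x_i^t$ in both runs, whatever $j$ does in the second.

So with positive probability $x_i^t\not\to c$ in the second run. But its field has target $(c,c)$. This contradiction proves the claim.

**4. The cycle.** Apply the claim to $f^{+1}$, the empty plan and the sure event, with $i=2$, $c=1$ and $\epsilon=1/8$. Let $T$ be the length of the resulting plan. Choose $\rho$ and $U\ge T$ so that both events in (6.2) have probability at least $7/8$. From now on the game is given by

$$f=f^{+1}\oplus_\rho f^\circ,$$

and its $\lambda$-variationally stable equilibrium is $(0,0,\theta)$.

Extend the plan to length $T_0=U$ without flushes. There is an event $E_0$ of probability at least $5/8$ on which two things hold from round $T_0$ on: $f=f^\circ$ along the play, and player 2 stays in $Z_1$ until it is flushed again.

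Suppose inductively that, under a plan of length $T_m$ and on an event $E_m\subseteq E_0$, player $j_m$ stays in $Z_{c_m}$ from round $T_m$ until it is flushed again. By (6.1), the claim applies to the other player $j_{m+1}$, with a suitable sign $c_{m+1}$. Apply it with $\epsilon=2^{-m-3}$, and remove the exceptional event from $E_m$. This gives the next plan and an event $E_{m+1}$ with $\mathbb P(E_m\setminus E_{m+1})\le2^{-m-3}$.

The union of these plans is deterministic and flushes both players infinitely often, so all its delays are finite. The event $\bigcap_mE_m$ has probability at least $5/8-1/4>0$. On it, $|x_{j_m}^{T_m}|\ge2/3$ for every $m$, so play does not converge to $(0,0,\theta)$. This is the required contradiction. ∎

## 7 Conclusion

Given a Lipschitz bound and timestamps, eventual delivery of feedback is enough for uncoupled players to converge to a $\lambda$-variationally stable equilibrium. The same holds under a weaker stability condition that includes all monotone games with a unique equilibrium. Without the Lipschitz bound, each prescribed growth rate of the delays can be handled, but no rule handles them all.

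Our algorithms establish what is possible and are not meant to be practical. Their probing time is exponential in the dimension, and we claim no regret guarantee for them. We leave open whether the dependence on dimension can be made polynomial, whether sets of equilibria can be treated, and whether timestamps are needed under unrestricted reordering.
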